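\documentclass[review]{elsarticle}

\usepackage{amsmath,amssymb}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newdefinition{rmk}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Lip}{\mathrm{Lip}}

\begin{document}

\begin{frontmatter}

\title{A Short Proof of Consistency and Asymptotic Normality of the Nonlinear Least Squares Estimator for Reflected Stochastic Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We revisit the theorem of Han and Zhang that the nonlinear least squares estimator for the drift of a discretely observed diffusion between two reflecting barriers is consistent and asymptotically normal. We give a short, self-contained proof. One pathwise inequality bounds the weighted sum of the residuals for all Lipschitz weights at once, and both conclusions follow from it. No ergodic theorem, tightness criterion or martingale limit theorem is imported, and the contrast is differentiated only once. The smoothness and sampling conditions are weaker than the original ones. An example shows that identifiability must be understood to include the endpoints of the parameter interval.
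\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec1}
On a filtered probability space $(\Omega,\mathcal{F},\mathbb{P},\{\mathcal{F}_t\}_{t\geq0})$ carrying a standard $\{\mathcal{F}_t\}$-Brownian motion $W$, consider the reflected stochastic differential equation (SDE)
\begin{equation}\label{sde}
\left\{
\begin{aligned}
&\dd X_t=f(X_t,\theta_0)\dd t+\sigma\dd W_t+\dd L_t-\dd R_t,\\
&X_0=x_0\in[a,b].
\end{aligned}
\right.
\end{equation}
Here $\sigma>0$, the barriers $a<b$ are finite, $f$ is known, and the unknown parameter $\theta_0$ lies in a bounded open interval $\Theta$. The process $X$ stays in $[a,b]$. The regulators $L$ and $R$ are continuous, adapted and nondecreasing, start from $0$, and grow only when $X=a$ and $X=b$, respectively. The data are the values of $(X,L,R)$ at the times $t_k=kh$, $0\leq k\leq n$, where $h$ depends on $n$.

Such equations model queues and regulated prices; see \cite{Harrison1985,Ward2003,Han2016}. For the reflected Ornstein--Uhlenbeck process, drift estimation was studied in \cite{Bo2011} from a continuous record and in \cite{Hu2015,Hu2021} from a discrete one. For a nonlinear drift without reflection, consistency of least squares goes back to \cite{Kasonga1988}, and asymptotic normality of contrast estimators is treated in \cite{Yoshida1992,Kessler1997}.

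For Eq.~(\ref{sde}), Han and Zhang \cite{HZ2022} define the nonlinear least squares estimator (NLSE) $\hat\theta_n$ as a minimizer of
\begin{equation*}
\Psi_n(\theta)=\frac{1}{nh^2}\sum_{k=0}^{n-1}\big|\delta X_{t_k}-f(X_{t_k},\theta)h-\delta L_{t_k}+\delta R_{t_k}\big|^2,
\end{equation*}
where $\delta Y_{t_k}=Y_{t_{k+1}}-Y_{t_k}$. Their main result \cite[Theorems 2 and 3]{HZ2022} is its consistency and asymptotic normality. Their argument, the only one we know for this model, uses six lemmas, a quoted ergodic theorem and a quoted theorem on minimum contrast estimators. It also needs the contrast and its second derivative to converge uniformly in $\theta$, although only pointwise convergence is checked. The customary way to supply this uniformity is a tightness argument for each of the two random fields.

We work in the state variable instead. A Lipschitz function on $[a,b]$ is a superposition of indicators of intervals, so one random variable controls the residuals against every Lipschitz weight (Lemma \ref{lemkey}). The weight may then depend on $\hat\theta_n$. One choice of weight gives consistency, and a second gives asymptotic normality. Apart from elementary probability, the proof uses only It\^o's formula and isometry. It needs no estimate of $L$ or $R$.

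The individual devices are not new. Residual sums over intervals form the marked empirical process of goodness-of-fit testing \cite{Koul1999,Negri2007,Tsukuda2018}, and the superposition is the one behind the formula for the Kantorovich distance on the line. Uniform laws of large numbers for scalar diffusions are used to prove consistency in \cite{Zanten2003}. The favorable sign of the reflection terms is classical \cite{Tanaka1979,Lions1984}, and the Poisson equation with Neumann conditions is a standard tool for time averages \cite{Glynn2013,Leimkuhler2020}. We also use the basic inequality of least squares \cite{Geer2000} and the exponential martingale proof of the central limit theorem; see \cite{Kutoyants2004}. Our contribution is to combine them into a short proof.

Section \ref{sec2} states the assumptions and the theorems, and Section \ref{sec3} gives two examples. All proofs are in Section \ref{sec4}, and Section \ref{sec5} concludes.

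\section{Main Results}\label{sec2}
\subsection{Notation and Assumptions}
Write $T=nh$, $f_\theta=f(\cdot,\theta)$, $\dot f_\theta=\partial_\theta f(\cdot,\theta)$ and $v_\theta=f_\theta-f_{\theta_0}$. For $g:[a,b]\to\mathbb{R}$, let $\|g\|_{\Lip}$ be the sum of $\|g\|_\infty$ and the Lipschitz constant of $g$. Constants $C$ depend only on $a,b,\sigma,f$ and $\Theta$. We use the following conditions.
\begin{enumerate}[i.]
\item\label{a1} For some $K$, all $x,y\in[a,b]$ and all $\theta,\theta'\in\Theta$,
\begin{equation*}
|f(x,\theta)-f(y,\theta')|\leq K(|x-y|+|\theta-\theta'|).
\end{equation*}
We extend $f$ by continuity to $[a,b]\times\overline\Theta$.
\item\label{a2} The derivatives $\partial_\theta f$ and $\partial_x\partial_\theta f$ exist and are continuous on $[a,b]\times\Theta$.
\item\label{a3} If $\theta\in\overline\Theta$ and $\theta\neq\theta_0$, then $v_\theta$ is not identically zero.
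\item\label{a4} As $n\to\infty$, $h\to0$, $nh\to\infty$ and $nh^2\to0$.
\end{enumerate}
Condition \ref{a1} gives a unique strong solution of Eq.~(\ref{sde}) \cite{Tanaka1979,Lions1984}. Since $\Psi_n$ need not attain its infimum on the open set $\Theta$, we let $\hat\theta_n$ be any measurable minimizer over $\overline\Theta$. Every minimizer over $\Theta$ is also a minimizer over $\overline\Theta$.

\begin{rmk}\label{rmk1}
Condition \ref{a1} is that of \cite{HZ2022}. Conditions \ref{a2} and \ref{a4} are weaker than those of \cite{HZ2022}, where $f\in C^{2,3}_b$ and $nh^{1+2\alpha}\to0$ with $0<\alpha<1/2$. Condition \ref{a3} follows from the identifiability condition of \cite{HZ2022} when its range ``$\theta\neq\theta_0$'' is taken to include the two endpoints of $\Theta$. If they are left out, the theorem is false; see Section \ref{sec32}.
\end{rmk}

The invariant density of $X$ is
\begin{equation}\label{density}
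p(x)=c\exp\Big(\frac{2}{\sigma^2}\int_a^x f_{\theta_0}(y)\dd y\Big),\qquad x\in[a,b],
\end{equation}
where $c$ makes the total mass one. (The exponent is printed with the opposite sign in \cite[Eq.~(3)]{HZ2022}. Theorem \ref{thm1} below confirms the sign used here.) Let
\begin{equation*}
u_k=\delta X_{t_k}-f_{\theta_0}(X_{t_k})h-\delta L_{t_k}+\delta R_{t_k}
\end{equation*}
be the residuals at the true parameter, and define three linear functionals:
\begin{equation*}
\pi(g)=\int_a^b gp\,\dd x,\quad
\pi_n(g)=\frac1n\sum_{k=0}^{n-1}g(X_{t_k}),\quad
Z_n(g)=\frac{1}{\sqrt T}\sum_{k=0}^{n-1}g(X_{t_k})u_k.
\end{equation*}
Expanding the square in $\Psi_n$ gives
\begin{equation}\label{contrast}
\Phi_n(\theta):=\Psi_n(\theta)-\Psi_n(\theta_0)=\pi_n(v_\theta^2)-\frac{2}{\sqrt T}Z_n(v_\theta).
\end{equation}

The only ergodic property we need is the following.
\begin{thm}\label{thm1}
Assume condition \ref{a1}, $h\to0$ and $nh\to\infty$. Then $\E|\pi_n(g)-\pi(g)|\to0$ for every Lipschitz function $g$.
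\end{thm}

\subsection{Asymptotic Behavior of the NLSE}
The next two statements make up the main result of \cite{HZ2022}. The first needs no differentiability.
\begin{thm}\label{thm2}
Assume conditions \ref{a1} and \ref{a3}, $h\to0$ and $nh\to\infty$. Then $\hat\theta_n\to\theta_0$ in probability.
\end{thm}

Set $G(\theta)=\pi(\dot f_\theta^2)$. The limiting variance is defined only if $G(\theta_0)>0$, which is tacitly assumed in \cite{HZ2022}.
\begin{thm}\label{thm3}
Assume conditions \ref{a1}--\ref{a4} and $G(\theta_0)>0$. Then
\begin{equation*}
\sqrt{nh}\,(\hat\theta_n-\theta_0)\xrightarrow{d}\mathcal{N}\big(0,\sigma^2G(\theta_0)^{-1}\big).
\end{equation*}
\end{thm}

\section{Examples}\label{sec3}
\subsection{The reflected Ornstein--Uhlenbeck process}
For $f(x,\theta)=-\theta x$, conditions \ref{a1}--\ref{a3} hold on every bounded interval $\Theta$. The density $p$ is proportional to $e^{-\theta_0x^2/\sigma^2}$, and the limiting variance in Theorem \ref{thm3} is $\sigma^2/\int_a^b x^2p(x)\dd x$.

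\subsection{Identifiability at the endpoints}\label{sec32}
This example justifies Remark \ref{rmk1} and is not used in the proofs. Assume condition \ref{a4}, and take $[a,b]=[0,1]$, $\Theta=(-1,1)$ and $\theta_0=0$. Let $\chi$ be smooth, equal to $1$ on $(-\infty,1/3]$ and to $0$ on $[2/3,\infty)$, and put
\begin{equation*}
f(x,\theta)=\chi(\theta)\theta+(1-\chi(\theta))(1-\theta)x.
\end{equation*}
Then $f$ is smooth, $f_0=0$, $p=1$ and $G(0)=1$. For $\theta\in\Theta\setminus\{0\}$, the affine function $f_\theta$ has at most one zero, so it does not vanish along the whole path of $X$. Identifiability thus holds inside $\Theta$. It fails at an endpoint, because $f_1=f_0$.

Let $g(x)=x$. For $T\geq9$, Eq.~(\ref{contrast}) gives
\begin{equation*}
\inf_{|\theta|\leq1/3}T\Phi_n(\theta)\geq-Z_n(1)^2,\qquad
T\Phi_n(1-T^{-1/2})=\pi_n(g^2)-2Z_n(g).
\end{equation*}
Hence no minimizer lies in $[-1/3,1/3]$ on the event
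\begin{equation*}
A_n=\{2Z_n(g)>\pi_n(g^2)+Z_n(1)^2\}.
\end{equation*}
Lemma \ref{lemclt} below, applied to linear combinations of $1$ and $g$, shows that $(Z_n(1),Z_n(g))$ converges in law to a nondegenerate Gaussian pair $(N_1,N_2)$. With Theorem \ref{thm1}, this yields $\liminf_n\mathbb{P}(A_n)\geq\mathbb{P}(2N_2>\frac13+N_1^2)>0$. So no choice of minimizer is consistent.

When identifiability is known only inside $\Theta$, two statements remain true. Theorems \ref{thm2} and \ref{thm3} apply to the minimizer over any compact subinterval of $\Theta$ with $\theta_0$ in its interior. Also, Theorem \ref{thm3} applies to every consistent sequence of minimizers, since its proof uses condition \ref{a3} only through consistency.

\section{Proofs of the Main Results}\label{sec4}
Condition \ref{a1} is in force throughout. We start with the increments of $X$.

\begin{lem}\label{leminc}
For $0\leq s\leq t$, we have $\E|X_t-X_s|\leq C\sqrt{t-s}$.
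\end{lem}
\noindent\textbf{Proof of Lemma \ref{leminc}}. By It\^o's formula,
\begin{equation*}
\begin{aligned}
(X_t-X_s)^2={}&\int_s^t\big(2(X_r-X_s)f_{\theta_0}(X_r)+\sigma^2\big)\dd r+2\sigma\int_s^t(X_r-X_s)\dd W_r\\
&-2(X_s-a)(L_t-L_s)-2(b-X_s)(R_t-R_s).
\end{aligned}
\end{equation*}
Both integrands are bounded and the second line is nonpositive. Hence $\E(X_t-X_s)^2\leq C(t-s)$.
\hfill$\square$

\medskip
\noindent\textbf{Proof of Theorem \ref{thm1}}. Subtracting a constant, assume $\pi(g)=0$. Choose $w\in C^2[a,b]$ with
\begin{equation*}
w'(x)=\frac{2}{\sigma^2p(x)}\int_a^x g(y)p(y)\dd y.
\end{equation*}
Eq.~(\ref{density}) gives $\frac{\sigma^2}{2}w''+f_{\theta_0}w'=g$. Since $w'(a)=w'(b)=0$, the regulators drop out of It\^o's formula:
\begin{equation*}
\frac1T\int_0^Tg(X_t)\dd t=\frac{w(X_T)-w(X_0)}{T}-\frac{\sigma}{T}\int_0^Tw'(X_t)\dd W_t.
\end{equation*}
The right side is $O(T^{-1/2})$ in $L^2$, because $w$ and $w'$ are bounded. The left side differs from $\pi_n(g)$ by $O(\sqrt h)$ in $L^1$, by Lemma \ref{leminc}.
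\hfill$\square$

\medskip
We turn to the residuals. By Eq.~(\ref{sde}),
\begin{equation*}
u_k=\sigma\delta W_{t_k}+\int_{t_k}^{t_{k+1}}\big(f_{\theta_0}(X_t)-f_{\theta_0}(X_{t_k})\big)\dd t,
\end{equation*}
and the integral has $L^1$ norm at most $Ch^{3/2}$ by Lemma \ref{leminc}. The terms of
\begin{equation*}
M_n(g)=\frac{\sigma}{\sqrt T}\sum_{k=0}^{n-1}g(X_{t_k})\delta W_{t_k}
\end{equation*}
are orthogonal. Therefore, for every bounded Borel function $g$,
\begin{equation}\label{moments}
\E M_n(g)^2\leq\sigma^2\|g\|_\infty^2,\qquad
\E|Z_n(g)-M_n(g)|\leq C\|g\|_\infty\sqrt{nh^2}.
\end{equation}
The next lemma passes from one fixed weight to all Lipschitz weights.

\begin{lem}\label{lemkey}
There is a random variable $\xi_n\geq0$ with $\E\xi_n\leq C(1+\sqrt{nh^2})$ such that, on every sample path,
\begin{equation*}
|Z_n(g)|\leq\xi_n\|g\|_{\Lip}\quad\text{for all Lipschitz functions } g.
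\end{equation*}
\end{lem}
\noindent\textbf{Proof of Lemma \ref{lemkey}}. Insert $g(x)=g(a)+\int_a^bg'(y)\mathbf{1}_{(y,b]}(x)\dd y$ into the finite sum $Z_n(g)$ to get
\begin{equation*}
Z_n(g)=g(a)Z_n(1)+\int_a^bg'(y)Z_n(\mathbf{1}_{(y,b]})\dd y.
\end{equation*}
Take $\xi_n=|Z_n(1)|+\int_a^b|Z_n(\mathbf{1}_{(y,b]})|\dd y$. The bound on its mean follows from Eq.~(\ref{moments}) and Fubini's theorem.
\hfill$\square$

\medskip
\noindent\textbf{Proof of Theorem \ref{thm2}}. Put $Q_n(\theta)=\pi_n(v_\theta^2)$ and $Q(\theta)=\pi(v_\theta^2)$. We have $\Phi_n(\hat\theta_n)\leq0$ and $\|v_\theta\|_{\Lip}\leq C$ on $\overline\Theta$. So Eq.~(\ref{contrast}) and Lemma \ref{lemkey} give
\begin{equation*}
Q_n(\hat\theta_n)\leq\frac{2}{\sqrt T}Z_n(v_{\hat\theta_n})\leq\frac{C\xi_n}{\sqrt T},
\end{equation*}
and the mean of the last term is at most $C(T^{-1/2}+h^{1/2})\to0$.

By condition \ref{a1}, $Q_n$ and $Q$ are $C$-Lipschitz in $\theta$. Thus, for a finite $\eta$-net $S$ of $\overline\Theta$,
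\begin{equation*}
Q(\hat\theta_n)\leq Q_n(\hat\theta_n)+\max_{\theta\in S}|Q_n(\theta)-Q(\theta)|+2C\eta.
\end{equation*}
Letting $n\to\infty$ and then $\eta\to0$, we obtain $\E Q(\hat\theta_n)\to0$ from Theorem \ref{thm1}. For each $\varepsilon>0$, condition \ref{a3} and $p>0$ show that $Q$ is bounded away from zero on the compact set $\{\theta\in\overline\Theta:|\theta-\theta_0|\geq\varepsilon\}$. Markov's inequality finishes the proof.
\hfill$\square$

\medskip
For the limit law we need a central limit theorem for one fixed weight.

\begin{lem}\label{lemclt}
Under condition \ref{a4}, $Z_n(g)\xrightarrow{d}\mathcal{N}(0,\sigma^2\pi(g^2))$ for every Lipschitz function $g$.
\end{lem}
\noindent\textbf{Proof of Lemma \ref{lemclt}}. By Eq.~(\ref{moments}), it suffices to treat $M_n(g)$. The variables $V_n=\sigma^2\pi_n(g^2)$ are uniformly bounded, and by Theorem \ref{thm1} they tend to $V=\sigma^2\pi(g^2)$ in $L^1$. Given $\mathcal{F}_{t_k}$, the $k$th term of $M_n(g)$ is centered Gaussian with variance $\sigma^2g(X_{t_k})^2/n$. Successive conditioning therefore gives $\E e^{i\lambda M_n(g)+\lambda^2V_n/2}=1$ for real $\lambda$. Hence
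\begin{equation*}
\big|e^{\lambda^2V/2}\,\E e^{i\lambda M_n(g)}-1\big|\leq\E\big|e^{\lambda^2V/2}-e^{\lambda^2V_n/2}\big|\to0,
\end{equation*}
so the characteristic function of $M_n(g)$ tends to $e^{-\lambda^2V/2}$.
\hfill$\square$

\medskip
\noindent\textbf{Proof of Theorem \ref{thm3}}. We work on the event $\{\hat\theta_n\in\Theta\}$, whose probability tends to one by Theorem \ref{thm2}. Put
\begin{equation*}
g=\dot f_{\theta_0},\qquad g_n=\dot f_{\hat\theta_n},\qquad q_n=\int_0^1\dot f_{\theta_0+s(\hat\theta_n-\theta_0)}\dd s,
\end{equation*}
so that $v_{\hat\theta_n}=(\hat\theta_n-\theta_0)q_n$. By Eq.~(\ref{contrast}), the equation $\Phi_n'(\hat\theta_n)=0$ reads
\begin{equation}\label{normal}
\pi_n(g_nq_n)\,\sqrt T(\hat\theta_n-\theta_0)=Z_n(g_n).
\end{equation}
Condition \ref{a2} makes $\theta\mapsto\dot f_\theta$ continuous in the norm $\|\cdot\|_{\Lip}$. By consistency, $\|g_n-g\|_{\Lip}$ and $\|q_n-g\|_\infty$ tend to zero in probability. Since $\E\xi_n$ is bounded, it follows that
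\begin{equation*}
\begin{aligned}
|Z_n(g_n)-Z_n(g)|&\leq\xi_n\|g_n-g\|_{\Lip}\to0,\\
|\pi_n(g_nq_n)-\pi_n(g^2)|&\leq\|g_nq_n-g^2\|_\infty\to0
\end{aligned}
\end{equation*}
in probability. By Theorem \ref{thm1}, the coefficient $\pi_n(g_nq_n)$ in Eq.~(\ref{normal}) thus tends in probability to $G(\theta_0)>0$. By Lemma \ref{lemclt}, the right side converges in law to $\mathcal{N}(0,\sigma^2G(\theta_0))$. Slutsky's theorem gives the result.
\hfill$\square$

\section{Conclusion}\label{sec5}
Consistency and asymptotic normality of the NLSE follow from Lemma \ref{lemkey}, applied once to the inequality $\Phi_n(\hat\theta_n)\leq0$ and once to the equation $\Phi_n'(\hat\theta_n)=0$. The other stochastic estimates concern a single increment or a single fixed function, and each is proved directly.

The argument uses the compactness of $[a,b]$. We make no claim about the one-barrier variants stated without proof in \cite{HZ2022}. These require an additional recurrence assumption, since a process on $[a,\infty)$ with positive drift has no invariant probability.

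\end{document}
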